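# Gambling at Multi-Armed Bandits against an Adversary That Seldom Looks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonstochastic multi-armed bandit is usually played against one of two opponents. An oblivious adversary fixes all costs in advance, whereas an adaptive adversary watches every pull. With $k$ levers and $T$ turns, the optimal expected regrets are of order $\sqrt{kT}$ and $\sqrt{kT\ln k}$, respectively. We ask how often the adversary has to look at the game in order to earn the difference. Our adversary divides the game into $m$ phases at secret times of its own choosing. Before each phase it sees everything that has happened and then fixes the costs of that phase. We show that the optimal expected regret against the best lever in hindsight is
$$\Theta\Big(\min\Big\{T,\ \sqrt{kT\ln(1+\min\{m,k\})}\Big\}\Big)$$
for all $k$, $T$, and $m$. If the adversary instead sees every pull with a lag of $D$ turns, the same formula holds with $m=T/D$.

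## 1 Introduction

Kujala and Elomaa [1] modify the perturbed leader so that an adaptive adversary cannot conceal a good lever behind the noise in the gambler's estimates. To conceal a lever in this way, the adversary must find out where the noise has fallen, so it has to look at the game. How many looks does it need?

A single look reveals the estimation errors of all $k$ levers. One might therefore expect it to be worth as much as continuous observation. In this paper we show that it is not. Against a suitable gambler, a bounded number of looks gains the adversary only a constant factor. In long games it needs $k^{\Omega(1)}$ looks to match a fully adaptive adversary, and that many suffice.

**Table 1.** Orders of the optimal expected regret for $T\ge k\ln k$ and $2\le m\le k$.

| Adversary | Previously known | This paper |
|---|---|---|
| Oblivious | $\sqrt{kT}$ [2, 3] | |
| $m$ phases, announced times | between $\sqrt{kT}$ and $\sqrt{kT\min\{m,\ln k\}}$ | $\sqrt{kT\ln m}$ |
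| $m$ phases, secret times | between $\sqrt{kT}$ and $\sqrt{kT\ln k}$ | $\sqrt{kT\ln m}$ |
| Adaptive | $\sqrt{kT\ln k}$ [4, 5] | |

The main contribution is the upper bound, which is attained by a new algorithm called AUDITION. To our knowledge, no bound below $\sqrt{kT\ln k}$ was known even for one secret look. For announced looks, we improve the dependence on $m$ from $\sqrt m$ to $\sqrt{\ln m}$. The matching lower bound adapts a recent construction of Bacchiocchi, Cesari, and Colomboni [5].

Section 2 defines the game, and Section 3 discusses earlier work. Section 4 presents the algorithm and states the results. The upper bound is proved in Section 5, with one lemma postponed to Appendix A, and the lower bound in Section 6. Section 7 lists what remains open.

## 2 Multi-Armed Bandit Model with Few Looks

There are $k\ge2$ levers and $T$ turns. On turn $t$ the adversary assigns costs $\boldsymbol c_t\in[0,1]^k$. Simultaneously the gambler pulls a lever $\ell_t$, and he learns only $c_{\ell_t,t}$. His *regret* is
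$$\sum_{t=1}^T c_{\ell_t,t}-\min_i\sum_{t=1}^T c_{i,t}.$$
We study its expectation. As in [1], the minimum stays inside the expectation, so the best lever may depend on the course of the game.

An *$m$-phase adversary* starts at time $\tau_0=0$. At time $\tau_{j-1}$ it looks at the game so far. It then chooses $\tau_j\ge\tau_{j-1}$ and all cost vectors of the *phase* $I_j=(\tau_{j-1},\tau_j]$. We require $\tau_m=T$. Thus $m=1$ gives the oblivious adversary and $m=T$ the adaptive one. The gambler knows $k$, $T$, and $m$, but is never told the times $\tau_j$.

An adversary has *lag* $D\in\{1,\dots,T\}$ if $\boldsymbol c_t$ depends on the play only through $\ell_1,\dots,\ell_{t-D}$. Cutting the game into blocks of $D$ turns shows that it is a $\lceil T/D\rceil$-phase adversary.

Adversaries may be randomized. Let $\mathcal F_t$ be generated by the adversary's random seed and the gambler's random draws on turns $1,\dots,t$. In the upper bound, a look at time $t$ may reveal all of $\mathcal F_t$, including the gambler's internal state.

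## 3 Confidence Bounds and the Price of Adaptivity

Auer et al. [2, Theorem 5.1] show that, for all $k\ge2$ and $T$, a randomized oblivious adversary forces every gambler to have expected regret at least
$$\tfrac1{20}\min\{T,\sqrt{kT}\}.\tag{1}$$
The INF algorithm of Audibert and Bubeck [3] matches this order. If the phases are announced, restarting INF in each of them gives $O(\sqrt{mkT})$.

Against an adaptive adversary, Dani and Hayes [6] show how the variance of unbiased estimates can be exploited. The usual remedy is to bias the estimates optimistically [1, 2, 7], and the best resulting bound is $O(\sqrt{kT\ln k})$ [4]. These analyses protect all $k$ levers by a union bound. They give nothing better for two phases, because after one look any lever may be the chosen one. Bacchiocchi et al. [5] prove that the factor $\sqrt{\ln k}$ is necessary, using an adversary that watches every turn.

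Other restrictions on adaptivity have been studied. Batched bandits [8] limit how often the gambler looks. Arora, Dekel, and Tewari [9] limit the adversary's memory and use a different notion of regret. The closest model known to us comes from data streams, where Sadigurschi, Shechner, and Stemmer [10] let an adversary rewrite the future input a bounded number of times.

### 3.1 Techniques That We Build On

The core of AUDITION is a potential-based forecaster [11], with a common shift as in INF and with the implicit exploration estimates of Kocák et al. [12] and Neu [7]. Restoring the weight of a neglected lever is the idea of fixed share [13]. Checking neglected levers at random times is familiar from switching bandits [14, 15], and Zhang [15] lets such checks accumulate credit that drives a learning rate. Our checks resemble Page's cumulative sum test [16].

What we add is a way to make each check pay for its own consequences, and an argument that only polynomially many levers in $m$ need protection.

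## 4 The Audition Algorithm

AUDITION is given in Table 2. Each lever has a *deficit*, which measures how far behind it appears to be. The deficits determine a distribution $\boldsymbol p_t$ from which the gambler normally plays.

An *audition* is a small bet that a particular lever beats $\boldsymbol p_t$. It starts at a random time with a stake of one, and ends when the stake falls to zero or reaches $H$. In the latter case the lever *passes*, and the winnings pay for two rewards. The deficit of the lever is capped, and with a small probability the lever is *promoted* to a higher learning rate.

**Table 2.** AUDITION.

> **Parameters.**
> $$n=\min\{m,k\},\quad L=\ln(8n),\quad \eta=\sqrt{\frac{L}{kT}},\quad \gamma=k\eta,\quad H=\Big\lceil\frac1{n\gamma}\Big\rceil,\quad q=\frac1{4n^2L}.$$
> If $\gamma>1/8$, play arbitrarily.
>
> **Variables.** Lever $i$ has a deficit $x_i$, a rate $\eta_i$, and a stake $d_i$, initially $L/\eta$, $\eta$, and $0$. Its weight is $w_i=f_{\eta_i}(x_i)$, where
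> $$f_a(x)=\frac{a}{\gamma\,(e^{ax}-1)}.$$
>
> **On turn $t$:**
>
> 1. Add to every deficit the least $\delta_t\ge0$ that makes $\sum_iw_i\le1$. Set $p_{i,t}=w_i/\sum_jw_j$.
> 2. Draw independently a lever $A_t\sim\boldsymbol p_t$, a uniform lever $J_t$, a uniform $U_t\in[0,1]$, and bits $b_t,\beta_t,\zeta_t$ with means $1/2,\gamma,q$.
> 3. *Learning turn* ($b_t=1$). Pull $A_t$ and add $\hat c_{i,t}-c_{A_t,t}$ to each $x_i$, where
> $$\hat c_{i,t}=\frac{c_{i,t}\mathbf 1\{A_t=i\}}{p_{i,t}+\eta_i}.$$
> If $U_t<c_{A_t,t}$, and if $d_{J_t}>0$ or $\beta_t=1$, increase $d_{J_t}$ by one.
>
>    *Audition turn* ($b_t=0$). If $d_{J_t}=0$, pull $A_t$. Otherwise pull $J_t$, and decrease $d_{J_t}$ by one if $U_t<c_{J_t,t}$.
> 4. If now $d_i=H$ for $i=J_t$, lever $i$ passes. Set $d_i=0$. If $\zeta_t=1$, promote the lever by setting $\eta_i=n\eta$. Then, in either case, set $x_i=\min\{x_i,L/\eta_i\}$.

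The two rewards address two different threats. The cap erases the estimation error that the adversary found when it looked. Promotions handle phases in which many levers do well: one of them is soon promoted, and the gambler catches up with it $n$ times faster than usual.

**Theorem 1.** *The expected regret of* AUDITION *against any $m$-phase adversary is at most*
$$74\sqrt{kT\ln(8\min\{m,k\})}.$$

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $k\ge2$ and $1\le D\le T$, every gambler has expected regret at least*
$$c\min\Big\{T,\sqrt{kT\ln(1+\min\{T/D,k\})}\Big\}$$
*against some adversary with lag $D$.*

Since the regret never exceeds $T$, these theorems determine the optimal regret for lag $D$. For $m$ phases, apply Theorem 2 with $D=\lceil T/m\rceil$. This adversary uses at most $m$ phases, whose times can be announced. If $T\ge k$, then $\min\{T/D,k\}\ge\min\{m,k\}/2$. If $T<k$, both rates are of order $T$. Hence we obtain the following.

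**Corollary 1.** *Whether the phases are secret or announced, the optimal expected regret against $m$-phase adversaries is*
$$\Theta\Big(\min\Big\{T,\sqrt{kT\ln(1+\min\{m,k\})}\Big\}\Big),$$
*with absolute constants. For lag $D$ the same holds with $T/D$ in place of $m$.*

## 5 Proof for the Upper Bound

Write $\Lambda=\sqrt{kTL}=\gamma T=L/\eta$, and note that $L>2$. If $\gamma>1/8$, then $T<8\Lambda$ and Theorem 1 is trivial. So assume $\gamma\le1/8$. Rates never decrease, and always $\eta_i\le n\eta\le\gamma$.

For a lever $i$ and an interval of turns $I$, define
$$r_{i,t}=\tfrac12(\boldsymbol p_t\cdot\boldsymbol c_t-c_{i,t}),\qquad R_i(I)=\sum_{t\in I}(r_{i,t}-\delta_t-\gamma).$$
We write $R_i(s,t]$ when $I=(s,t]$. Let $M=\lceil n/q\rceil$, so that $n\le M\le5n^3L\le(8n)^4$. The proof has four steps.

1. In Section 5.1 we show that, against any adaptive adversary,
$$\mathbf E(\text{regret})\le8\Lambda+2\,\mathbf E\max_iR_i(0,T].\tag{2}$$

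2. If $k\le M$, we can afford a union bound over all levers. Section 5.2 shows that then $\mathbf E\max_iR_i(0,T]\le6\Lambda$.

3. Suppose $k>M$, so that $n=m$. Let $S_j$ consist of the $M$ levers with the lowest total cost in phase $j$, ties broken by index. This set is determined at time $\tau_{j-1}$. The quantity $R_i(I_j)$ depends on $i$ only through the cost of $i$ in the phase, so a lever $i\notin S_j$ satisfies $R_i(I_j)\le\min_{i'\in S_j}R_{i'}(I_j)$. For each lever, split the game at the start of the first phase $j$ with $i\in S_j$, if there is one. This gives
$$\max_iR_i(0,T]\le\underbrace{\sum_{j=1}^n\Big(\min_{i\in S_j}R_i(I_j)\Big)^+}_{\mathcal A}+\underbrace{\max_{j\le n,\ i\in S_j}\big(R_i(\tau_{j-1},T]\big)^+}_{\mathcal B}.\tag{3}$$
The maximum in $\mathcal B$ has only $nM$ entries, and in each of them the lever is selected before its interval begins.

4. In Section 5.3 we show that $\mathbf E\mathcal A\le n+8\Lambda$ and $\mathbf E\mathcal B\le1+24\Lambda$.

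In the case $k>M$ we have $n+1\le k\le1/(8\eta)\le\Lambda$. Thus in both cases $\mathbf E\max_iR_i(0,T]\le33\Lambda$, and (2) gives the claimed bound $74\Lambda$.

### 5.1 Paying for the Passes

By the definition of $R_i$,
$$\text{regret}=\sum_t(c_{\ell_t,t}-\boldsymbol p_t\cdot\boldsymbol c_t)+2\sum_t\delta_t+2\gamma T+2\max_iR_i(0,T].\tag{4}$$
Let $N$ be the total number of passes. We bound the first two sums, and their dependence on $N$ will cancel.

*The winnings of auditions.* Define
$$Y_t=\begin{cases}\mathbf 1\{U_t<c_{A_t,t}\}&\text{if }b_t=1,\\-\mathbf 1\{U_t<c_{J_t,t}\}&\text{if }b_t=0,\end{cases}$$
whether or not the gambler observes this value. Then
$$\mathbf E\big(Y_t\mathbf 1\{J_t=i\}\mid\mathcal F_{t-1}\big)=r_{i,t}/k.\tag{5}$$
Let $O_t$ be the set of levers with a positive stake at the start of turn $t$. Each of them is pulled in place of $A_t$ with probability $1/(2k)$. Hence
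$$\mathbf E(c_{\ell_t,t}-\boldsymbol p_t\cdot\boldsymbol c_t\mid\mathcal F_{t-1})=-\sum_{i\in O_t}\frac{r_{i,t}}k=-\mathbf E\big(Y_t\mathbf 1\{J_t\in O_t\}\mid\mathcal F_{t-1}\big).$$
The final sum of the stakes is nonnegative and equals
$$(\text{number of auditions started})+\sum_tY_t\mathbf 1\{J_t\in O_t\}-HN.$$
An audition can start only when $b_t=\beta_t=1$. Therefore
$$\mathbf E\sum_t(c_{\ell_t,t}-\boldsymbol p_t\cdot\boldsymbol c_t)\le\frac{\gamma T}2-H\,\mathbf EN.\tag{6}$$

*The shifts.* Consider the potential
$$\Phi=\sum_iF_{\eta_i}(x_i),\qquad F_a(x)=-\frac1\gamma\ln(1-e^{-ax})>0.$$
Differentiation gives $F_a'=-f_a$ and $F_a''=f_a\cdot(a+\gamma f_a)$. Moreover,
$$F_a(L/a)=-\frac1\gamma\ln\Big(1-\frac1{8n}\Big)\le\frac1{4n\gamma}.\tag{7}$$
In particular, the initial potential is at most $1/(4\eta)$.

Step 1 of the algorithm lowers $\Phi$ by at least $\delta_t$, because the total weight is at least one throughout a positive shift.

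Next consider a learning turn. Let $w=f_a(x)\le1$ with $a\le\gamma$. The function $x\mapsto\gamma(e^{ax}-1)/a$ is convex, with value $1/w$ and derivative $\gamma+a/w$ at $x$. Its value at $x-1$ is therefore at least $3/(4w)$. It follows that $x>1$ and $f_a(x-1)\le4w/3$, and so $F_a''\le2F_a''(x)$ on $[x-1,\infty)$.

A learning turn lowers a deficit by at most one. Thus deficits stay positive, and by Taylor's theorem $\Phi$ grows by at most
$$\sum_iw_i(c_{A_t,t}-\hat c_{i,t})+\sum_iw_i(\eta_i+\gamma w_i)\,\hat c_{i,t}^2+\sum_iw_i(\eta_i+\gamma w_i).$$
We average these three sums over $A_t$.

- The first equals $(\sum_iw_i)\,\eta_{A_t}\hat c_{A_t,t}$, so its mean is at most $\sum_i\eta_i$.
- The mean of $\hat c_{i,t}^2$ is at most $1/p_{i,t}$, and $w_i\le p_{i,t}$. So the second has mean at most $\sum_i\eta_i+\gamma$.
- The third is at most $2\gamma$.

Learning turns have probability $1/2$, so Step 3 raises $\Phi$ by at most $\sum_i\eta_i+3\gamma/2$ in conditional expectation. If $N'$ is the total number of promotions, then always $\sum_i\eta_i\le\gamma+n\eta N'$, and $\mathbf EN'=q\,\mathbf EN$.

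In Step 4, raising a rate can only lower $\Phi$. By (7), capping a deficit raises it by at most $1/(4n\gamma)$. Since $\Phi$ stays positive,
$$\mathbf E\sum_t\delta_t\le\frac1{4\eta}+\frac52\gamma T+\Big(qn\eta T+\frac1{4n\gamma}\Big)\mathbf EN\le\frac1{4\eta}+\frac52\gamma T+\frac H2\,\mathbf EN,\tag{8}$$
where we used $qn\eta T=1/(4n\gamma)$. Substituting (6) and (8) into (4), and using $1/(2\eta)\le\Lambda/4$, proves (2).

### 5.2 Bounding the Regret after a Pass

The following lemma holds against any adaptive adversary. Its exponential moment calculation follows Neu [7].

**Lemma 1.** *Let $a\in\{\eta,n\eta\}$, let $\sigma$ be a stopping time, and let $i$ be a lever determined by $\mathcal F_\sigma$. On the event that $\eta_i\ge a$ and $x_i\le L/a$ at the end of turn $\sigma$,*
$$\mathbf P\Big(\max_{\sigma\le t\le T}R_i(\sigma,t]\ge z\ \Big|\ \mathcal F_\sigma\Big)\le e^{L-az}.$$

*Proof.* For $t>\sigma$ put $\Delta_t=b_t(\hat c_{i,t}-c_{A_t,t})$ and $y=ac_{i,t}\mathbf 1\{A_t=i\}/p_{i,t}$. Since $\eta_i\ge ac_{i,t}$, we have $a\hat c_{i,t}\le y/(1+y)\le\ln(1+y)$. Consequently
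$$e^{a(\hat c_{i,t}-c_{A_t,t})}\le e^{-ac_{A_t,t}}+y\le1-ac_{A_t,t}+\frac{a^2}2+y.$$
Averaging over $A_t$ and $b_t$, and using $a\le\gamma$, we get
$$\mathbf E(e^{a\Delta_t}\mid\mathcal F_{t-1})\le1-ar_{i,t}+\frac{a^2}4\le e^{-a(r_{i,t}-\gamma)}.$$
Hence $Z_t=\exp\big(a\sum_{u\in(\sigma,t]}(r_{i,u}-\gamma+\Delta_u)\big)$ is a nonnegative supermartingale with $Z_\sigma=1$.

The deficit of $i$ stays positive, and passes never raise it. Therefore $L/a+\sum_{u\in(\sigma,t]}(\delta_u+\Delta_u)>0$, which gives $aR_i(\sigma,t]\le L+\ln Z_t$. The maximal inequality for nonnegative supermartingales completes the proof. ∎

The lemma applies to every lever with $\sigma=0$ and $a=\eta$. A union bound and integration of the tail give
$$\mathbf E\max_iR_i(0,T]\le\frac{1+L+\ln k}{\eta}.\tag{9}$$
For $k\le M\le(8n)^4$ this is at most $6\Lambda$, as claimed in step 2.

### 5.3 Bounds on the Terms $\mathcal A$ and $\mathcal B$

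It remains to control the regret that accumulates while the gambler waits for a pass. Here we use the fact that the adversary is blind within a phase.

Fix indices $j$ and $\nu$, and let $I=(\tau_{j-1},\tau_{j+\nu-1}]$ consist of $\nu$ consecutive phases. Let $S$ be a set of levers of a fixed size, determined at time $\tau_{j-1}$. We use the following notions in two versions.

- In the *slow* version, $(\kappa,a)=(1,\eta)$ and every pass is called *useful*.
- In the *fast* version, $(\kappa,a)=(q,n\eta)$ and a pass is useful if $\zeta_t=1$.

In both versions, a lever that has just had a useful pass satisfies the hypothesis of Lemma 1. For $z>0$, let $t_i$ be the first $t\in I$ such that
$$\sum_{u\in(\tau_{j-1},t]}(r_{i,u}-\gamma)\ge z,$$
with $t_i=\infty$ if there is none. The next lemma is proved in Appendix A.

**Lemma 2.** *The probability that every $i\in S$ has $t_i<\infty$ and no useful pass in $(\tau_{j-1},t_i]$ is at most*
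$$\exp\Big(-\frac{\kappa\eta|S|}2\Big(z-\frac\nu{n\eta}\Big)\Big).$$

Suppose that $\min_{i\in S}R_i(I)>2z+1$. Since $\delta_t\ge0$, every $i\in S$ then has $t_i<\infty$. Either the event of Lemma 2 occurs, or there is a first turn $\sigma\in I$ on which some $i\in S$ with $\sigma\le t_i$ has a useful pass. In the latter case $R_i(\tau_{j-1},\sigma]\le z+1/2$, so $R_i$ exceeds $z$ on the rest of $I$. Applying Lemma 1 at the stopping time $\sigma$ yields
$$\mathbf P\Big(\min_{i\in S}R_i(I)>2z+1\Big)\le\exp\Big(-\frac{\kappa\eta|S|}2\Big(z-\frac\nu{n\eta}\Big)\Big)+e^{L-az}.\tag{10}$$

For $\mathcal A$ we use the fast version with $S=S_j$ and $\nu=1$. For each entry of $\mathcal B$ we use the slow version with $|S|=1$ and $\nu\le n$. In both cases $\kappa\eta|S|\ge a$ and $\nu/(n\eta)\le1/a$. For $z\ge1/a$, the probability in (10) is therefore at most
$$e^{1/2-az/2}+e^{L-az}\le16n\,e^{-az/2}.$$
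For $0<z<1/a$ the last expression exceeds one, so it is a valid bound for all $z>0$.

If $\mathbf P(X>2z+1)\le Ke^{-az/2}$ for all $z>0$, where $K\ge1$, then integration gives $\mathbf EX^+\le1+4(1+\ln K)/a$. Each summand of $\mathcal A$ has $a=n\eta$ and $K=16n$, so
$$\mathbf E\mathcal A\le n+\frac{4(1+\ln2+L)}\eta\le n+8\Lambda.$$
For $\mathcal B$, a union bound over its $nM$ entries gives $a=\eta$ and $K=16n^2M$. Since $eK\le(8n)^6$,
$$\mathbf E\mathcal B\le1+24\Lambda.$$
This completes the proof of Theorem 1. ∎

## 6 Proof for the Lower Bound

Bacchiocchi et al. [5] give a discount to a constant fraction of the levers, and withdraw it from a lever as soon as that lever has been pulled often. We follow their argument with two changes. We discount fewer levers, so that late withdrawals give little away. We also introduce an auxiliary game, so that the lag does not enter the information bound.

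Let $u=\min\{T/D,k\}$. If $T<k$ or $u<2^{21}$, Theorem 2 follows from (1). Otherwise set
$$s=\lfloor u/32\rfloor,\qquad N_0=\lceil2T/k\rceil,\qquad\epsilon=\min\Big\{\frac14,\sqrt{\frac{\ln(s+1)}{48N_0}}\Big\}.$$
Then $s+1\ge2^{16}$, $N_0\le3T/k$, and $s(N_0+D)\le T/8$. Also
$$\epsilon T\ge\min\Big\{\frac T4,\frac{\sqrt{kT\ln(s+1)}}{12}\Big\}\ge1.\tag{11}$$

The adversary draws a uniformly random set $S$ of $s$ levers and independent uniform variables $W_t\in[0,1]$. A lever is *discounted* on turn $t$ if it belongs to $S$ and was pulled fewer than $N_0$ times on turns $1,\dots,t-D$. Discounted levers cost $\mathbf 1\{W_t<1/2-\epsilon\}$, and the others cost $\mathbf 1\{W_t<1/2\}$. This adversary has lag $D$.

### 6.1 Some Discount Survives

Call a lever *neglected* if it is pulled fewer than $N_0$ times in the whole game. At least $k/2$ levers are neglected. Let $C$ be the event that no lever in $S$ is neglected. We claim that $\mathbf P(C)\le1/4$.

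Draw an extra lever $J$ uniformly from outside $S$, and let $E=C\cap\{J\text{ is neglected}\}$. Consider three laws for $S$, $J$, and the gambler's pulls and observations.

- Under $\mathbf P$ the game is as above, and $J$ plays no role. Thus $\mathbf P(E)\ge\mathbf P(C)/2$.
- Under $\mathbf Q$ the adversary uses $S\cup\{J\}$ in place of $S$. Given this union and the play, $J$ is uniform in the union. The event $E$ requires $J$ to be its only neglected member, so $\mathbf Q(E)\le1/(s+1)$.
- Under $\mathbf Q'$ the game is as under $\mathbf Q$, except that $J$ loses its discount immediately after its $N_0$th pull. The two games agree whenever $J$ is neglected, so $\mathbf Q'(E)=\mathbf Q(E)$.

The conditional laws of the observations under $\mathbf P$ and $\mathbf Q'$ differ only on the first $N_0$ pulls of $J$. By the chain rule,
$$\mathrm{KL}(\mathbf P\,\|\,\mathbf Q')\le-\frac{N_0}2\ln(1-4\epsilon^2)\le3N_0\epsilon^2.$$
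Data processing gives $\mathrm{KL}(\mathbf P\,\|\,\mathbf Q')\ge\mathbf P(E)\ln(1/\mathbf Q'(E))-\ln2$. Hence
$$\mathbf P(E)\le\frac{3N_0\epsilon^2+\ln2}{\ln(s+1)}\le\frac1{16}+\frac1{16},$$
which proves the claim.

### 6.2 Bounding the Regret

Let $G_t=\mathbf 1\{1/2-\epsilon\le W_t<1/2\}$ be the value of the discount on turn $t$, and let $G=\sum_tG_t$. Outside $C$, some lever is discounted on every turn. Therefore
$$\text{regret}\ge G-G\,\mathbf 1_C-\sum_tG_t\mathbf 1\{\ell_t\text{ is discounted on turn }t\}.$$
We have $\mathbf EG=\epsilon T$. By the Cauchy–Schwarz inequality and (11),
$$\mathbf E(G\,\mathbf 1_C)\le\tfrac12\sqrt{\epsilon^2T^2+\epsilon T}\le\tfrac34\epsilon T.$$
Each lever in $S$ is pulled at most $N_0+D$ times while discounted, and $G_t$ is independent of the indicator that multiplies it. So the last sum has mean at most $\epsilon s(N_0+D)\le\epsilon T/8$.

The expected regret is thus at least $\epsilon T/8$. Since $\ln(s+1)\ge\frac12\ln(1+u)$, Theorem 2 follows from (11). ∎

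## 7 Conclusion and Discussion

The oblivious and the adaptive bandit are the two ends of one scale. Up to constants, the factor $\ln k$ that separates them is the logarithm of the number of phases, saturating at $k$. The order of the regret is the same whether the looks are secret or announced, and whether they reveal only the pulls or the gambler's whole state.

AUDITION needs an upper bound on $m$, although a polynomial overestimate costs only a constant factor. If the bound is wrong, (2) and (9) still guarantee an expected regret of $O(\sqrt{kT}\ln k)$ against every adaptive adversary.

We have not optimized the constants, and we do not know whether a perturbed leader alone can attain our bound. Another open case is an adversary that watches continuously but may revise its plan only $m$ times, in the spirit of [10]. It could interrupt a promising audition, so Lemma 2 does not apply to it.

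## A Bound on the Wait for a Pass

In this appendix we prove Lemma 2. The difficulty is that the gambler does not follow a lever whose stake is zero. We therefore describe an equivalent process in which every lever is followed all the time, and the decisions to start auditions are revealed as late as possible.

*Proof (of Lemma 2).* Give each lever a stack of tokens. At the start of every phase, replace the stack of lever $i$ by $d_i$ *marked* tokens. On turn $t$ only the stack of $J_t$ changes, as follows.

- If $Y_t=1$, push a token, which is marked if and only if $\beta_t=1$.
- If $Y_t=-1$, remove the top token, if there is one.
- If the height has reached $H$, *inspect* the bottom token. If it is unmarked, discard it. If it is marked, empty the stack.

Between turns all heights lie in $\{0,\dots,H-1\}$. Comparing these rules with Table 2 shows by induction that $d_i$ is the number of tokens at or above the lowest marked token of lever $i$, and is zero if no token is marked. In particular, a lever passes exactly when an inspection finds a marked token.

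Within a phase the costs are fixed. The deficits, the rates, the variables $Y_t$, and the movements of the tokens therefore depend on the bits $\beta_t$ of that phase only through the results of inspections. These bits also decide which lever is actually pulled on an audition turn, but that choice affects none of the listed quantities before the adversary's next look.

Without changing the joint law, we may thus draw each bit $\beta_t$ only when its token is inspected, and draw the remaining bits when the phase ends. Let $\mathcal G_t$ be generated by the adversary's seed and the draws made by the end of turn $t$ in this order. No token is inspected twice. Hence, given $\mathcal G_{t-1}$ and $(A_t,J_t,U_t,b_t)$, a token inspected on turn $t$ is marked with probability $\pi=\gamma$ if it was pushed in the current phase, and with probability $\pi=1$ otherwise. Equation (5) also holds given $\mathcal G_{t-1}$, which determines $\boldsymbol p_t$ and $\boldsymbol c_t$.

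For $t\in I$, let $S(t)=\{i\in S:t\le t_i\}$. This set and the event $\{t\in I\}$ are determined by $\mathcal G_{t-1}$. Define

- $V_t=Y_t\mathbf 1\{J_t\in S(t)\}$;
- $h_t$, the change during turn $t$ in the total height of the stacks of $S(t)$, not counting replacements between phases;
- $\chi_t$, the indicator that no lever of $S(t)$ has a useful pass on turn $t$.

With $\theta=\kappa\gamma/2$, put
$$X_t=\exp\Big(\frac\theta k\sum_{i\in S(t)}(r_{i,t}-\gamma)-\theta V_t\Big)\cdot\Big(e^{\theta(V_t-h_t)}\chi_t\Big).$$
We show that $\mathbf E(X_t\mid\mathcal G_{t-1})\le1$.

Condition first on $\mathcal G_{t-1}$ and $(A_t,J_t,U_t,b_t)$, which determine the first factor. If no stack of $S(t)$ is inspected, then $V_t\le h_t$ and the second factor is at most one. If one is inspected, then $V_t=1$. An unmarked token gives $h_t=0$. A marked token gives $h_t=-(H-1)$ and a pass, which is useful with probability $\kappa$. The second factor therefore has conditional mean
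$$e^\theta\Big(1-\pi+\pi(1-\kappa)e^{\theta(H-1)}\Big)\le e^\theta\Big(1-\frac{\pi\kappa}2\Big)\le e^\theta(1-\theta)\le1.$$
Here we used $\theta(H-1)\le\kappa/2$, the inequality $(1-\kappa)e^{\kappa/2}\le1-\kappa/2$, and $\pi\ge\gamma$.

For the first factor, $|V_t|\le\mathbf 1\{J_t\in S(t)\}$ and $\theta\le\gamma$. By (5),
$$\mathbf E(e^{-\theta V_t}\mid\mathcal G_{t-1})\le1-\frac\theta k\sum_{i\in S(t)}r_{i,t}+\frac{\theta^2|S(t)|}k\le\exp\Big(-\frac\theta k\sum_{i\in S(t)}(r_{i,t}-\gamma)\Big).$$
This proves $\mathbf E(X_t\mid\mathcal G_{t-1})\le1$, and so $\mathbf E\prod_{t\in I}X_t\le1$.

On the event in the lemma, all $\chi_t$ equal one and
$$\sum_{t\in I}\sum_{i\in S(t)}(r_{i,t}-\gamma)\ge|S|z.$$
For each lever $i$ and each phase, the turns with $i\in S(t)$ form an initial segment of the phase. The changes in its height over this segment sum to at most $H-1$. Thus
$$\sum_{t\in I}h_t\le\nu|S|(H-1)\le\frac{\nu|S|}{n\gamma}.$$
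Since $\theta/k=\kappa\eta/2$ and $\gamma=k\eta$, on this event
$$\prod_{t\in I}X_t\ge\exp\Big(\frac{\kappa\eta|S|}2\Big(z-\frac\nu{n\eta}\Big)\Big).$$
The lemma follows from Markov's inequality. ∎
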